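\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\D{\mathsf{D}}
\def\G{\mathsf{G}}
\def\I{\mathsf{I}}
\def\U{\mathsf{U}}
\def\Hs{\mathsf{H}}
\def\Ns{\mathsf{N}}
\def\Es{\mathsf{E}}
\def\Dt{\mathsf{D}^{\mathrm{tap}}}
\def\Dc{\mathsf{D}^{\mathrm{crop}}}
\def\Mt{M^{\mathrm{tap}}}
\def\Lmax{L_{\max}}
\def\Cov{\mathrm{Cov}}
\def\Lip{\mathrm{Lip}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{How Much Padding Does Block Coordinate RED Need?\\
\Large The Case of Local Convex Lipschitz Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block coordinate regularization by denoising (BC-RED) is made efficient by denoising each block together with a margin of padding, which is then discarded. We study whether this converges and how wide the margin must be. Our setting allows any smooth convex data-fidelity, any dimension, and any regularizer that is a sum of convex Lipschitz functions of small patches. We first show that no amount of padding makes the usual implementation safe. With total variation (TV), cropping and every non-flat separable blending window diverge on some least-squares problem that the full-image method solves. For maximum a posteriori denoisers we then construct a tapered block denoiser that is exactly a proximal operator. With block side $B$ and padding $r$ of at least four patch ranges, it solves the full-image RED problem up to an objective error of order $1/(r(r+B))$ per pixel, uniformly over forward models and image sizes. For TV, no denoiser that reads only the padded block has a better worst-case order. For posterior-mean denoisers we prove that the cropping error is exponentially small in $r$ on every input, with a decay length of optimal order and without smoothness of the regularizer. After an exponentially small damping, BC-RED then converges and needs padding only logarithmic in the target accuracy.
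\end{abstract}

\section{Introduction}

Recovering an image $x\in\R^n$ from incomplete and noisy measurements requires a prior. Plug-and-play methods~\cite{pnp} and regularization by denoising (RED)~\cite{red,bigdeli,reehorst} supply it through a denoiser $\D:\R^n\to\R^n$. For large $n$, the block coordinate RED (BC-RED) algorithm of Sun, Liu and Kamilov~\cite{bcred} updates one block of pixels at a time. This saves work only if the denoiser can also be evaluated one block at a time. For most variational and Bayesian denoisers it cannot, because each output pixel depends on the whole input. The reconstruction benchmarks of~\cite{bcred} therefore enlarge a block by 40 pixels, denoise it, and crop the result. That width was chosen empirically, and the experiments that illustrate the convergence theory use the full-image denoiser instead. This leaves open whether the efficient algorithm converges, whether it solves the full-image problem, and how much padding it needs.

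Later analyses use other hypotheses. They assume a globally nonexpansive denoiser~\cite{async}, exploit the structure of a convolutional network to evaluate blocks of a gradient-step denoiser~\cite{porta}, or give each block its own averaged denoiser~\cite{multires}. Three older lines of work are closer to our question. Averaging the proximal operators of small pieces of a regularizer gives a local proximal operator, with an error that is controlled by weakening the denoiser~\cite{proxavg,yu,kamilov}. Louchet and Moisan~\cite{lm11} studied the locality of total variation (TV) denoising and a local TV filter with a weighted fidelity term. Overlapping domain decomposition~\cite{ctwy} computes the TV denoiser by exchanging dual variables over many sweeps. Here, as in~\cite{bcred}, a block denoiser is a function of the padded block alone and keeps no memory.

We answer the three questions for regularizers that are sums of convex Lipschitz functions of small patches. First, cropping can make BC-RED diverge at every padding, and so can blending with any non-flat separable window (Theorem~\ref{T1}). Second, for maximum a posteriori (MAP) denoisers, placing the window inside the variational problem restores convergence. The objective error per pixel is of order $1/(r(r+B))$ for block side $B$ and padding $r$, whatever the smooth convex data-fidelity (Theorem~\ref{T2}). For TV, no memoryless block denoiser has a better worst-case order (Theorem~\ref{T3}). Third, minimum mean squared error (MMSE) denoisers for the same regularizers are exponentially local on every input (Theorem~\ref{T4}). For them, cropping with a very small damping converges, with an error exponentially small in $r$ (Theorem~\ref{T5}). In the worst case, the padding needed is thus polynomial in the inverse accuracy for the posterior mode, and at most logarithmic for the posterior mean.

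\section{Background}

Images are real functions on $\Omega=\{1,\dots,N\}^d$, so $n=N^d$. Distances between pixels are measured in $\ell_\infty$, and $\|\cdot\|$ is the Euclidean norm. We split $\Omega$ into $b$ cubes of side $B\ge2$, where $B$ divides $N$, and $\U_i$ injects the $i$th cube into $\R^n$. A \emph{padded block} consists of the pixels of $\Omega$ within distance $r$ of a block. A map is \emph{$r$-local} if its output on each block depends only on its input on that padded block.

Given a data-fidelity $g$, a parameter $\tau>0$ and a denoiser $\widetilde\D$, BC-RED iterates
\begin{equation}\label{bcred}
x^{k}=x^{k-1}-\gamma\,\U_{i_k}\U_{i_k}^{\mathsf T}\G(x^{k-1}),\qquad \G=\nabla g+\tau(\I-\widetilde\D).
\end{equation}
Throughout, the indices $i_k$ are independent and uniform. The step-size lies in the range $0<\gamma\le1/(\Lmax+2\tau)$ of~\cite{bcred}, where $\Lmax$ is the largest block Lipschitz constant of $\nabla g$.

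A convex Lipschitz regularizer $h$ defines two full-image denoisers, each with a potential $M$. The MAP denoiser $\D(z)$ is the minimizer in
\[
M(z)=\min_u\Big\{\frac\tau2\|u-z\|^2+h(u)\Big\}.
\]
The MMSE denoiser at noise level $\sigma$ is the mean of the density proportional to the integrand in
\[
M(z)=-\tau\sigma^2\log\int \exp\Big(-\frac{\|u-z\|^2}{2\sigma^2}-h(u)\Big)\,du .
\]
In both cases $M$ is convex and $\nabla M=\tau(\I-\D)$ is $\tau$-Lipschitz~\cite{moreau,reehorst,bl}. Full-image RED therefore minimizes
\[
f=g+M ,
\]
and we use this objective to judge every block-wise method.

A cropped nonexpansive denoiser is block nonexpansive, so it may seem to be covered by~\cite[Thm.~1]{bcred}. However, that theorem assumes that $\G$ has a zero. Its proof also applies block cocoercivity to two vectors that differ in all blocks, which the hypothesis does not permit. For example, take two scalar blocks, $g=\|x\|^2/4$, $\tau=1$ and $\widetilde\D(x)=(2x_2,2x_1)$. This denoiser is block nonexpansive and $\G$ has a unique zero, yet each iteration multiplies $\E[x_1+x_2]$ by $1+\gamma/4$. We do not use that theorem.

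\section{Block-Wise Denoisers}

We consider the following class of regularizers.

\begin{assumption}\label{A1}
We have $h=\sum_{v\in\Omega}h_v$. Each $h_v$ is convex, is $\lambda$-Lipschitz, and depends only on the patch $P_v=(v+\{0,\dots,\rho\}^d)\cap\Omega$, where $\rho\ge1$.
\end{assumption}

Examples are $\ell_1$ analysis penalties with finite filters, Hessian Schatten norms, nuclear norms of patches, and learned convex ridge regularizers with Lipschitz profiles~\cite{goujon}. By \emph{TV with weight $\lambda_0$}~\cite{rof} we mean that $h_v$ is $\lambda_0$ times the $\ell_1$ or $\ell_2$ norm of the forward differences at $v$, omitting those that leave the domain. It satisfies the assumption with $\rho=1$ and $\lambda=2d\lambda_0$. We write $\nu=(\rho+1)^d$. The letter $C$ without a subscript denotes constants that depend only on $d$ and $\rho$.

\subsection{Cropping and Blending}

For a rectangular tile $T\subset\Omega$, let $\D_T$ be the denoiser on $T$ with regularizer $h^T=\sum_{v\in T}h_v^T$. Here $h_v^T=h_v$ if $P_v\subset T$. Otherwise $h_v^T$ may be any convex $\lambda$-Lipschitz function of the pixels in $P_v\cap T$. For TV we omit the differences that leave $T$.

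A \emph{window} is a nonnegative function $\omega$ on an interval $I$ of $L$ integers, extended by zero, with $\sum_{m\in\Z}\omega(\cdot-mB)=1$. It defines the blended denoiser
\begin{equation}\label{blend}
\D^\omega(z)=\sum_{\alpha\in\Z^d}\omega_\alpha\,\D_{T_\alpha}(z),\qquad
T_\alpha=(B\alpha+I^d)\cap\Omega,\qquad
\omega_\alpha(j)=\prod_{m=1}^d\omega(j_m-B\alpha_m).
\end{equation}
The cropped denoiser $\Dc$ has $I=\{1-r,\dots,B+r\}$ and $\omega$ equal to the indicator of $\{1,\dots,B\}$. Linear feathering and raised cosines are other windows. A window is \emph{flat} if it is constant on $I$. A flat window simply averages tilings that have no padding.

\subsection{Tapering}\label{Sec:taper}

Let $r\ge4\rho$ and $\ell=r/4$. Choose \emph{transition intervals} in $\R$ as follows.
\begin{itemize}
\item If $B<r$, take $[m\ell,(m+1)\ell]$ for all $m\in\Z$.
\item If $B\ge r$, take $[s-\rho-\ell,s-\rho]$ and $[s,s+\ell]$ for all $s\in B\Z$.
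\end{itemize}
List them from left to right as $[t_m,t_m+\ell]$. Let $\zeta_m(t)$ equal $\sin\frac{\pi(t-t_m)}{2\ell}$ on the $m$th interval, $\cos\frac{\pi(t-t_{m+1})}{2\ell}$ on the next, one between them, and zero elsewhere. Then $\sum_m\zeta_m^2=1$. For $\alpha,v,j\in\Z^d$, put
\[
a_\alpha(v)=\prod_{m=1}^d\zeta_{\alpha_m}(v_m)^2,\qquad
w_\alpha(j)=\frac1\nu\sum_{v\in Q_j}a_\alpha(v),\qquad Q_j=j-\{0,\dots,\rho\}^d .
\]
Both families sum to one over $\alpha$. Let $S_\alpha=\{j\in\Omega:w_\alpha(j)>0\}$. This tile contains $P_v$ whenever $a_\alpha(v)>0$. Let $u^\alpha(z)$ be the minimizer in
\begin{equation}\label{tile}
M_\alpha(z)=\min_{u\in\R^{S_\alpha}}\Big\{\frac\tau2\sum_{j\in S_\alpha}w_\alpha(j)(u_j-z_j)^2+\sum_{v\in\Omega}a_\alpha(v)h_v(u)\Big\}.
\end{equation}
The \emph{tapered denoiser} and its potential are
\[
\Dt(z)=\sum_\alpha w_\alpha\,u^\alpha(z),\qquad \Mt=\sum_\alpha M_\alpha .
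\]
In contrast to~\eqref{blend}, the window now weights the fidelity term, the regularizer and the output. Each pixel lies in at most $3^d$ tiles, and every tile that meets a block lies in its padded block (Appendix~\ref{P2}). For TV, problem~\eqref{tile} is an ordinary weighted TV problem.

\section{Convergence Analysis and Optimal Padding}

\subsection{Divergence under Cropping and Blending}

\begin{theorem}\label{T1}
Fix $d$, $B$, $\tau$, $\lambda_0>0$ and a window $\omega$ that is not flat. Let $\D^\omega$ be the blended MAP denoiser for TV with weight $\lambda_0$. There are an image size $N$ and a data-fidelity $g(x)=\frac12\|Ax-y\|^2$, with $A$ of rank $n-1$, such that:
\begin{enumerate}[label=(\roman*)]
\item the minimizers of $f$ form a nonempty bounded set;
\item BC-RED with $\D^\omega$ has no fixed point, and for every $x^0$ and every admissible step-size,
\[
\liminf_{k\to\infty}\frac{\E[f(x^k)]}{k}>0 .
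\]
\end{enumerate}
In particular, this holds for cropping with any padding $r\ge1$.
\end{theorem}

The proofs of all theorems are in the appendix. The cause of the divergence is that TV denoising preserves the mean intensity and blending does not. The defect is small on each tile, but it accumulates over a region in proportion to its volume. The restoring force of TV grows only with the perimeter. A single unmeasured coarse Haar coefficient is then enough.

\subsection{Optimal Padding for MAP Denoisers}

\begin{assumption}\label{A2}
The function $g$ is convex and continuously differentiable, with block Lipschitz gradient. The function $f=g+M$ attains its minimum $f^*$ at some $x^*$.
\end{assumption}

No strong convexity is assumed, and the forward model may be global and underdetermined. Write
\[
\Psi_0=\frac1{2\gamma}\|x^0-x^*\|^2+f(x^0)-f^* .
\]

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold, let $\D$ be the MAP denoiser, and let $r\ge4\rho$. Then $\Dt$ is $r$-local and is the proximal operator of a convex function. For all $z\in\R^n$,
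\begin{equation}\label{ims}
0\le M(z)-\Mt(z)\le\delta,\qquad \|\Dt(z)-\D(z)\|^2\le\frac{2\delta}\tau,\qquad
\text{where}\quad \delta=\frac{C\,n\lambda^2}{\tau\,r(r+B)} .
\end{equation}
If Assumption~\ref{A2} also holds, then BC-RED with $\Dt$ satisfies
\begin{equation}\label{rate}
\E[f(x^t)]-f^*\le\frac{b}{b+t}\,\Psi_0+\delta,\qquad t\ge0 .
\end{equation}
\end{theorem}

The first term in~\eqref{rate} is the usual bound for coordinate descent with the full-image denoiser~\cite{nesterov,luxiao}. The second does not depend on $g$ or on the dynamic range of the image, and $\delta/n$ does not depend on the image size. For comparison, replacing $h$ by $M$ already costs up to order $n\lambda^2/\tau$~\cite[Thm.~2]{bcred}. Tapering adds a fraction $C/(r(r+B))$ of that amount. The first estimate in~\eqref{ims} is a nonsmooth analogue of the IMS localization formula for Schr\"odinger operators~\cite{cfks}, from which we take the quadratic partition of unity.

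The next result shows that the order of $\delta$ is optimal, even among maps with no continuity or stability.

\begin{theorem}\label{T3}
Let $\D$ be the MAP denoiser for TV with weight $\lambda_0$. Let $r\ge1$ and $N\ge12(r+B)$, and let $\widetilde\D$ be any $r$-local map. There is a $y$ such that, for $g(x)=\frac\tau2\|x-y\|^2$, BC-RED with $\widetilde\D$ has a fixed point $\tilde x$ with
\[
f(\tilde x)-f^*\ge\frac{n\lambda_0^2}{96\,\tau\,r(r+B)} .
\]
If $\widetilde\D$ is nonexpansive, then $\tilde x$ is the only fixed point.
\end{theorem}

\subsection{Logarithmic Padding for MMSE Denoisers}

The obstruction in Theorem~\ref{T3} is a flat zone that moves as a rigid body. The posterior mean for TV is known to avoid such zones~\cite{lm13}. We show that posterior means have no comparable long-range dependence for any regularizer in our class.

\begin{theorem}\label{T4}
Let Assumption~\ref{A1} hold and let $\D$ be the MMSE denoiser at noise level $\sigma$. There are
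\[
\xi=C(1+\lambda\sigma),\qquad \epsilon=C\,\xi^{2d+1}e^{-r/\xi}
\]
such that the cropping error $\Es=\Dc-\D$ satisfies
\[
\|\Es(z)\|_\infty\le\sigma\epsilon,\qquad \|\Es(z)-\Es(z')\|\le\epsilon\|z-z'\|\qquad\text{for all }z,z'\in\R^n .
\]
The linear growth of $\xi$ is necessary. Take $d=1$ and TV with weight $\lambda_0$, and fix $B$. Suppose that there are $K,\xi'>0$ such that, for all $N$ and $r$, some $r$-local map differs from $\D$ by a $Ke^{-r/\xi'}$-Lipschitz map. Then $\xi'\ge\lambda_0\sigma/\sqrt2-1$.
\end{theorem}

For strongly log-concave lattice measures with bounded Hessians, exponential decay of correlations is classical. It follows from the Helffer--Sj\"ostrand representation~\cite{hs} and exponential weights in the style of Combes and Thomas~\cite{ct}; see~\cite{clt} for recent uses of such locality in inference. Our regularizers have kinks, so their Hessians are unbounded. We use the same two tools, and control the Hessian through first derivatives by an integration by parts.

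\begin{theorem}\label{T5}
Let Assumptions~\ref{A1} and~\ref{A2} hold for the MMSE denoiser, and suppose that $\epsilon\le1/18$ in Theorem~\ref{T4}. Run BC-RED with the $r$-local denoiser $\Dc-2\epsilon\I$. Then there is a unique fixed point, the iterates converge to it geometrically in mean square, and
\[
\frac1t\sum_{k=0}^{t-1}\E[f(x^k)]-f^*\le\frac bt\,\Psi_0+\tau\epsilon\,\big(2\|x^*\|+\sigma\sqrt n\big)^2,\qquad t\ge1 .
\]
\end{theorem}

Suppose that $\tau$, $\sigma$ and the root mean square intensity of $x^*$ are bounded. A limiting error $\eta\le1/2$ per pixel then needs only $r=O(\xi\log(\xi/\eta))$, independently of $n$ and $B$.

\section{Conclusion and Future Work}

For local convex Lipschitz regularizers, block-wise denoising can be made compatible with every smooth convex data-fidelity, but padding alone does not achieve this. Tapering achieves it for MAP denoisers at the optimal worst-case order. Damped cropping achieves it for MMSE denoisers with exponential accuracy.

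The analysis does not cover BM3D or general neural denoisers, and tapering needs access to the regularizer. Our constants are not optimized and we report no experiments, so the results do not certify a particular width such as 40 pixels. The main question left open is whether the order in Theorem~\ref{T2} can be reached with a bounded number of calls per block to an unmodified tile denoiser.

\appendices

\section{Proof of Theorem~\ref{T1}}

Three auxiliary propositions used below are collected in Appendix~\ref{BG}. Put $\beta=\lambda_0/\tau$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Blending changes the mean of some signal.} Work on $\Z$, with coordinates chosen so that $I=\{1,\dots,L\}$. For finitely supported $\psi$, let $\Delta(\psi)=\sum_j(\D^\omega(\psi)-\psi)_j$. This is a finite sum. Suppose that $\Delta$ vanishes identically.

Fix $1\le p\le L$, let $J=\{p,\dots,L+1\}$, and take $\psi=5\beta\,\mathbf 1_J$. Proposition~\ref{tv}(iii) applies to $T_\alpha\cap J$ in every tile that meets $J$. Differentiating $\Delta$ in the coordinate $j\in J$ gives
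\[
\sum_{\alpha:\,j\in T_\alpha}\ \frac1{|T_\alpha\cap J|}\sum_{l\in T_\alpha\cap J}\omega_\alpha(l)=1 .
\]
Subtract the identities for $j=L$ and $j=L+1$. The only tile that contains $L$ but not $L+1$ is $I$. A tile that contains $L+1$ but not $L$ exists only if $B$ divides $L$, and then it contributes $\omega(1)$. Hence the average of $\omega$ over $\{p,\dots,L\}$ does not depend on $p$. So $\omega$ is flat, a contradiction. Since $\Delta$ is odd, we can fix $\psi$ with $\Delta(\psi)>0$.

\item \emph{The inverse problem.} Let $N$ be a large multiple of $2B$. Let $\chi_j=1$ for $j_1\le N/2$ and $\chi_j=-1$ otherwise. Let $x^\circ$ depend only on $j_1$ and consist of $K$ translates of $\psi$ by multiples of $B$. Place them in the first half, more than $L$ away from each other and from the ends of that half.

The map $\Hs=\tau(\I-\D^\omega)$ is Lipschitz. It is also bounded, say $\|\Hs\|\le C_0$, because each $\tau(z-\D_T(z))$ is a subgradient of $h^T$. We evaluate $\langle\chi,\Hs(x^\circ+s\chi)\rangle$ line by line, using Proposition~\ref{tv}(i)--(ii). The tiles that meet a copy of $\psi$ contribute $-\tau K\Delta(\psi)$ in total. At most $L$ tiles meet both halves, and each contributes at most $2\lambda_0L$. All other tiles have constant input and contribute zero. Fix $K$ with $\tau K\Delta(\psi)>2\lambda_0L^2$, and then fix $N$. There is a $c>0$ such that $\langle\chi,\Hs(x^\circ+s\chi)\rangle\le-2c$ for all $s\in\R$.

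Let $\Pi$ be the orthogonal projection onto $\chi^\perp$, and write $e=\Pi(x-x^\circ)$. Since $\Hs$ is Lipschitz, there is a $C_1>0$ with
\begin{equation}\label{drift}
\langle\chi,\Hs(x)\rangle\le-2c+C_1\|e\|\qquad\text{for all }x .
\end{equation}
Set $\mu=2C_0C_1/c$, $A=\sqrt\mu\,\Pi$ and $y=Ax^\circ$. Then $\nabla g=\mu e$, and $\Lmax=\mu$ because $B\ge2$. The difference $h-M$ is bounded, $h$ is a seminorm, and $h(\chi)>0$. Hence $f(x)\ge c_1\|x\|-c_2$ for some $c_1>0$ and $c_2$. This proves (i).

\item \emph{Divergence.} A fixed point would satisfy $\mu e=-\Hs(x)$. This gives $\|e\|\le C_0/\mu$ and $\langle\chi,\Hs(x)\rangle=0$, contradicting~\eqref{drift}. For one iteration, $\gamma\mu\le1$ gives
\[
\E\big[\|e^+\|^2\mid x\big]\le\|e\|^2-\frac{2\gamma}b\langle e,\mu e+\Hs(x)\rangle+\frac\gamma{b\mu}\|\mu e+\Hs(x)\|^2
\le\Big(1-\frac{\gamma\mu}b\Big)\|e\|^2+\frac{\gamma C_0^2}{b\mu}.
\]
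Thus $\limsup_k\E\|e^k\|\le C_0/\mu=c/(2C_1)$. By~\eqref{drift}, for all large $k$,
\[
\E\langle\chi,x^{k+1}-x^k\rangle=-\frac\gamma b\,\E\langle\chi,\Hs(x^k)\rangle\ge\frac{\gamma c}b .
\]
So $\E\|x^k\|$ grows at least linearly, and so does $\E[f(x^k)]$. \hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{T2}}\label{P2}

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Locality.} Each $S_\alpha$ is a product of intervals. If $B\ge r$, a function $\zeta_m$ that is positive on $(s,s+B-\rho)$ gives an interval inside $\{s+1,\dots,s+B\}$. Every other $\zeta_m$, in either case, gives an interval of diameter at most $2\ell+2\rho\le r$. Hence a tile that meets a block lies in the padded block, and $\Dt$ is $r$-local. Since $\rho\le\ell$, at most three of the $\zeta_m$ are nonzero somewhere on a given interval of length $\rho$. So each pixel lies in at most $3^d$ tiles.

\item \emph{Proximal structure.} The function $M_\alpha$ is a Moreau envelope for the inner product weighted by $w_\alpha$. It is therefore convex and differentiable, its Euclidean gradient is $\tau w_\alpha(z-u^\alpha(z))$, and $\frac\tau2\sum_jw_\alpha(j)z_j^2-M_\alpha(z)$ is convex. Summing over $\alpha$ shows that $\Mt$ and $\frac\tau2\|\cdot\|^2-\Mt$ are convex, with
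\[
\nabla\Mt=\tau(\I-\Dt).
\]
Thus $\nabla\Mt$ is $\tau$-Lipschitz, and $\Dt$ is the nonexpansive gradient of a convex function. By Moreau's characterization~\cite{moreau}, it is a proximal operator.

\item \emph{Comparison of potentials.} Let $u=\D(z)$, and let $E_\alpha$ be the objective in~\eqref{tile}. The weights sum to one, so $\sum_\alpha E_\alpha(u)=M(z)$. This gives $\Mt\le M$.

By optimality, $\tau(z-u)=\sum_vp_v$, where $p_v\in\partial h_v(u)$ is supported on $P_v$ and $\|p_v\|\le\lambda$. Put $p_v=0$ for $v\notin\Omega$. For any $q\in\R^{S_\alpha}$, the subgradient inequality gives
\[
E_\alpha(u+q)\ge E_\alpha(u)+\sum_{j\in S_\alpha}\Big[q_j\sum_{v\in Q_j}\big(a_\alpha(v)-w_\alpha(j)\big)p_v(j)+\frac\tau2w_\alpha(j)q_j^2\Big].
\]
Minimize over $q$, apply the Cauchy--Schwarz inequality in $v$, and sum over $\alpha$. We obtain
\begin{equation}\label{theta}
M(z)-\Mt(z)\le\frac1{2\tau}\sum_{j\in\Omega}\theta_j\sum_{v\in Q_j}p_v(j)^2,\qquad
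\theta_j=\sum_{\alpha:\,j\in S_\alpha}\ \sum_{v\in Q_j}\frac{(a_\alpha(v)-w_\alpha(j))^2}{w_\alpha(j)} .
\end{equation}

\item \emph{Size of $\theta_j$.} Each $\zeta_m$ is $(2\pi/r)$-Lipschitz, so $\sqrt{a_\alpha}$ varies by at most $\vartheta=2\pi d\rho/r$ on $Q_j$. Hence $(a_\alpha(v)-a_\alpha(v'))^2\le2\vartheta^2(a_\alpha(v)+a_\alpha(v'))$ on $Q_j$, and
\[
\sum_{v\in Q_j}(a_\alpha(v)-w_\alpha(j))^2=\frac1{2\nu}\sum_{v,v'\in Q_j}(a_\alpha(v)-a_\alpha(v'))^2\le2\nu\vartheta^2w_\alpha(j).
\]
Therefore $\theta_j\le2\nu3^d\vartheta^2\le C/r^2$. If $B<r$, this bounds~\eqref{theta} by $Cn\lambda^2/(\tau r^2)$.

Now let $B\ge r$. Then $\theta_j=0$ unless the range of some coordinate on $Q_j$ meets a transition interval. In that case every $v\in Q_j$ has a coordinate within $r$ of $B\Z$. At most $3dnr/B$ points of $\Omega$ have this property, so~\eqref{theta} is at most $Cn\lambda^2/(\tau rB)$. The two cases give the first estimate in~\eqref{ims}.

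\item \emph{Denoising error.} Let $F=M-\Mt$. Since $\nabla M$ is $\tau$-Lipschitz and $\Mt$ is convex,
\[
0\le F\big(z-\nabla F(z)/\tau\big)\le F(z)-\frac{\|\nabla F(z)\|^2}{2\tau}.
\]
With $\nabla F=\tau(\Dt-\D)$, this gives the second estimate in~\eqref{ims}.

\item \emph{Convergence.} Apply Proposition~\ref{step} with $\varphi=g+\Mt$, $\Ns=0$ and $\bar x=x^*$. Each iteration is a block gradient step on $\varphi$, so $\varphi(x^k)$ is nonincreasing. Summing over $t$ iterations gives
\[
\E[\varphi(x^t)]\le\frac t{b+t}\,\varphi(x^*)+\frac b{b+t}\Big(\frac{\|x^0-x^*\|^2}{2\gamma}+\varphi(x^0)\Big).
\]
Using $f-\delta\le\varphi\le f$ yields~\eqref{rate}. \hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{T3}}

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Two inputs.} Put $\beta=\lambda_0/\tau$. Let $P$ be the least multiple of $B$ with $P\ge3r+B$, so that $P\le3(r+B)\le N/4$. Consider the positions $s=P,2P,\dots,(\lfloor N/P\rfloor-1)P$. There are at least $N/(2P)$ of them. Define $z^+$ and $z^-$ as functions of $j_1$. Both vanish on each $J_s=\{s-r+1,\dots,s+r\}$. At each $s+r+1$ we set $z^\pm=\pm5\beta$. Elsewhere both equal $5\beta$. By Proposition~\ref{tv}, on every $J_s$ we have
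\[
\D(z^+)=\beta/r,\qquad \D(z^-)=0 .
\]

\item \emph{They look the same locally.} Suppose that $s-r<j_1\le s$. The first coordinates of the padded block of $j$ lie in $[s-2r-B+2,\ s+r]$. The inputs agree there, so $\widetilde\D(z^+)_j=\widetilde\D(z^-)_j$. There are at least $nr/(2P)$ such pixels. Hence one of the two inputs, which we call $\tilde x$, satisfies
\[
\|\widetilde\D(\tilde x)-\D(\tilde x)\|^2\ge\frac14\cdot\frac{nr}{2P}\cdot\frac{\beta^2}{r^2}\ge\frac{n\beta^2}{24\,r(r+B)} .
\]

\item \emph{The fixed point.} Set $y=2\tilde x-\widetilde\D(\tilde x)$. Then $\G(x)=\tau(2x-y-\widetilde\D(x))$ vanishes at $\tilde x$. It has no other zero if $\widetilde\D$ is nonexpansive. Moreover, $\nabla f(\tilde x)=\tau(\widetilde\D(\tilde x)-\D(\tilde x))$, and $\nabla f$ is $2\tau$-Lipschitz. The claim follows from $f(\tilde x)-f^*\ge\|\nabla f(\tilde x)\|^2/(4\tau)$. \hfill$\square$
\end{enumerate}

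\section{Proof of Theorem~\ref{T4}}

Rescale intensities so that $\sigma=1$ and each $h_v$ is $\kappa$-Lipschitz, where $\kappa=\lambda\sigma$. Let $V(u)=\frac12\|u-z\|^2+h(u)$. Expectations and the norm $\|\cdot\|_\pi$ of $L^2(\pi)$ refer to $\pi\propto e^{-V}$. For a vector field $W$, write
\[
\|W\|_{H^1}^2=\sum_j\big(\|W_j\|_\pi^2+\|\nabla W_j\|_\pi^2\big).
\]
Steps (a) and (b) prove the following estimate, with $\xi_0=C(1+\kappa)\ge\rho$. If $F$ and $F'$ are Lipschitz and depend on sets of pixels at distance at least $k$, then
\begin{equation}\label{cov}
|\Cov(F,F')|\le2e^{-k/\xi_0}\,\Lip(F)\,\Lip(F') .
\end{equation}
Mollification preserves convexity, Lipschitz bounds and the sets of variables involved, and it converges uniformly. In these two steps we may therefore assume that $h_v$, $F$ and $F'$ are smooth, with bounded derivatives of every positive order.

\begin{enumerate}[label=(\alph*),leftmargin=*]
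\item \emph{The Hessian is controlled by $\kappa$.} Let $\varphi$ be smooth and compactly supported, and let $t=u_j-z_j$. We have $|\partial_jV-t|\le\nu\kappa$. Integration by parts gives $\E[t\varphi^2\partial_jV]=\E[\varphi^2+2t\varphi\,\partial_j\varphi]$. Hence
\[
\|t\varphi\|_\pi^2\le\|\varphi\|_\pi^2+\big(2\|\partial_j\varphi\|_\pi+\nu\kappa\|\varphi\|_\pi\big)\|t\varphi\|_\pi ,
\]
and therefore
\[
\|\varphi\,\partial_jV\|_\pi\le(1+2\nu\kappa)\|\varphi\|_\pi+2\|\partial_j\varphi\|_\pi .
\]
Let $W$ be a smooth compactly supported field whose components vanish outside $P_v$. A second integration by parts, with $|\partial_lh_v|\le\kappa$, gives
\begin{equation}\label{form}
\E\langle W,\nabla^2h_vW\rangle=\sum_{j,l\in P_v}\E\Big[\partial_lh_v\,\big(W_jW_l\,\partial_jV-\partial_j(W_jW_l)\big)\Big]\le C(1+\kappa)^2\|W\|_{H^1}^2 .
\end{equation}
By density, the bound holds for all such $W$ in $H^1$.

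\item \emph{Exponential weights.} Let $X$ be the field that Proposition~\ref{HS} associates with $F$. Let $\phi_j$ be the distance from $j$ to the pixels on which $F$ depends, divided by $\xi_0$. Put $Z_j=e^{\phi_j}X_j$, and use the test field $Y_j=e^{2\phi_j}X_j$.

For each $v$, let $\mathsf C_v$ and $\mathsf S_v$ be the diagonal matrices with entries $\cosh(\phi_j-\phi_v)$ and $\sinh(\phi_j-\phi_v)$ for $j\in P_v$, and zero otherwise. Since $\nabla^2h_v$ is symmetric and positive semidefinite,
\[
\langle X,\nabla^2h_vY\rangle=\big\langle(\mathsf C_v-\mathsf S_v)Z,\nabla^2h_v(\mathsf C_v+\mathsf S_v)Z\big\rangle\ge-\langle\mathsf S_vZ,\nabla^2h_v\,\mathsf S_vZ\rangle .
\]
Apply~\eqref{form} to $\mathsf S_vZ$ and sum over $v$. Each pixel lies in at most $\nu$ patches, so
\[
\E\langle\nabla F,Y\rangle\ge\big(1-C(1+\kappa)^2\sinh^2(\rho/\xi_0)\big)\|Z\|_{H^1}^2\ge\tfrac12\|Z\|_\pi^2 ,
\]
provided that the constant in $\xi_0$ is large enough. Since $\phi$ vanishes on the pixels of $F$, the left side equals $\E\langle\nabla F,Z\rangle$. Thus $\|Z\|_\pi\le2\Lip(F)$. Finally,
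\[
|\Cov(F,F')|=|\E\langle X,\nabla F'\rangle|\le e^{-k/\xi_0}\|Z\|_\pi\Lip(F'),
\]
which proves~\eqref{cov}.

\item \emph{Pointwise error.} Let $j$ lie in a block with padded block $T$. Put $h_v^T=0$ for $v\notin T$. For $0\le s\le1$, the regularizer with terms $(1-s)h_v+sh_v^T$ satisfies Assumption~\ref{A1}. Its posterior mean at $j$ is $\D(z)_j$ for $s=0$ and $\Dc(z)_j$ for $s=1$. The derivative of this mean in $s$ is $-\sum_v\Cov_s(u_j,h_v^T-h_v)$. Only patches $P_v\not\subset T$ contribute, and they satisfy $\dist(j,P_v)>r-\rho$. By~\eqref{cov},
\[
|\Es(z)_j|\le4\kappa\sum_{v:\,P_v\not\subset T}e^{-\dist(j,P_v)/\xi_0}\le C\xi_0^{d+1}e^{-r/(2\xi_0)}=:\delta_0 .
\]

\item \emph{Lipschitz error.} For each of the two posterior means, the derivative of the $j$th output in $z_l$ is $\Cov(u_j,u_l)$. So~\eqref{cov} gives $|\partial_l\Es_j|\le4e^{-\dist(j,l)/\xi_0}$.

The second derivative in $z_l$ is $\Cov(u_j,(u_l-\E u_l)^2)$. The Brascamp--Lieb inequality $\mathrm{Var}(F)\le\E\|\nabla F\|^2$~\cite{bl} bounds it by $2$ in absolute value. Hence $|\partial_l^2\Es_j|\le4$. Taylor's formula with increment $\sqrt{\delta_0}$ now gives $|\partial_l\Es_j|\le4\sqrt{\delta_0}$. The geometric mean of the two bounds is
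\[
|\partial_l\Es_j|\le4\delta_0^{1/4}e^{-\dist(j,l)/(2\xi_0)} .
\]
The absolute row and column sums of the Jacobian of $\Es$ are thus at most $C\xi_0^d\delta_0^{1/4}$, and so is its operator norm. Taking $\xi=8\xi_0$ and undoing the scaling proves the upper bounds.

\item \emph{Optimality of the length.} Take $d=1$, TV and $z=0$, and now put $\kappa=\lambda_0\sigma$. The posterior is a chain with transfer kernel
\[
\mathcal K(t,t')=\exp\big(-t^2/4-\kappa|t-t'|-t'^2/4\big).
\]
This kernel is strictly positive and Hilbert--Schmidt. It is positive semidefinite, because $e^{-\kappa|t|}$ has a positive Fourier transform. Its top eigenvalue is therefore simple, with an even normalized eigenfunction $\varphi$. Let $N\to\infty$, with $j$ at the right end of a middle block. Then
\[
\Cov(u_j,u_{j+k})\longrightarrow c_k=\big\langle t\varphi,(\mathcal K/\|\mathcal K\|)^{|k|}\,t\varphi\big\rangle=\int_{[0,1]}s^{|k|}\,d\mu(s)
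\]
for a positive measure $\mu$. We record three properties of $\mu$.

First, $\D$ commutes with adding a constant, so $\sum_k\Cov(u_j,u_{j+k})=1$. By~\eqref{cov} we may pass to the limit, which gives $\int\frac{1+s}{1-s}\,d\mu=1$.

Second, the density of $u_{j+1}-u_j$ is $e^{-\kappa|t|}$ times an even log-concave function. Its second moment is thus at most $2/\kappa^2$. Hence $\int(1-s)\,d\mu=c_0-c_1\le1/\kappa^2$.

Third, the $j$th output of an $r$-local map ignores $z_{j+r+1}$. The hypothesis therefore gives $c_{r+1}\le Ke^{-r/\xi'}$ for all $r$. So $\mu$ is supported where $1-s\ge1-e^{-1/\xi'}\ge1/(1+\xi')$.

Together these give $1\le2(1+\xi')^2/\kappa^2$, which is the claim. \hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{T5}}

The update direction is $\G=\nabla f+\Ns$, where $\Ns=\tau(2\epsilon\I-\Es)$. By Theorem~\ref{T4}, $\Ns$ is $\tau\epsilon$-strongly monotone and $3\tau\epsilon$-Lipschitz. So $\G$ is continuous and strongly monotone, and it has a unique zero $\hat x$.

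\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Iterates.} The function $\varphi=f+\langle\Ns(\hat x),\cdot\rangle$ is minimized at $\hat x$. Apply Proposition~\ref{step} to $\varphi$, the map $\Ns-\Ns(\hat x)$ and $\bar x=\hat x$. This gives
\[
b\big(\E[\Psi(x^+)\mid x]-\Psi(x)\big)\le-\big(\varphi(x)-\varphi(\hat x)\big)-\tau\epsilon\big(1-\tfrac92\epsilon\big)\|x-\hat x\|^2\le-\gamma\tau\epsilon\,\Psi(x).
\]
Hence $\E\|x^t-\hat x\|^2\le2\gamma(1-\gamma\tau\epsilon/b)^t\,\Psi(x^0)$.

\item \emph{Objective.} Put $R=2\|x^*\|+\sigma\sqrt n$ and $s=\|x-x^*\|$. Theorem~\ref{T4} gives $\|\Ns(x^*)\|\le\tau\epsilon R$. Since $\epsilon\le1/18$,
\[
-\langle\Ns(x),x-x^*\rangle+\frac{\|\Ns(x)\|^2}{2\tau}\le\tau\epsilon\Big[Rs-s^2+\frac\epsilon2(R+3s)^2\Big]\le\tau\epsilon\Big[Rs-\frac{s^2}2+\frac{R^2}{18}\Big]\le\tau\epsilon R^2 .
\]
Apply Proposition~\ref{step} with $\varphi=f$ and $\bar x=x^*$, sum over $t$ iterations, and use $\Psi\ge0$. \hfill$\square$
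\end{enumerate}

\section{Background Material}\label{BG}

The first proposition collects standard properties of TV denoising.

\begin{proposition}\label{tv}
Consider the MAP denoiser for TV, and let $\beta=\lambda_0/\tau$.
\begin{enumerate}[label=(\roman*)]
\item On a rectangle, an input that depends only on $j_1$ is denoised by applying the one-dimensional denoiser to each line.
\item The one-dimensional denoiser $z\mapsto u$ is odd, commutes with adding constants, and satisfies $|u_j-z_j|\le2\beta$.
\item Let $z$ be constant on an interval $J$. Suppose that each end of $J$ is an end of the signal or a jump larger than $4\beta$. Let $q_-$ and $q_+$ be $\beta$ times the signs of the jumps at the left and right ends, read from left to right, and zero at an end of the signal. Then $u=z+(q_+-q_-)/|J|$ on $J$. Unless $q_-=q_+\ne0$, a small enough perturbation of $z$ supported in $J$ adds its mean to $u$ on $J$ and changes nothing elsewhere.
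\end{enumerate}
\end{proposition}

\begin{proof}
Dropping the transverse differences cannot increase the objective, and it separates the lines. The resulting minimizer has no transverse differences, which proves (i).

In one dimension, optimality means that $u_j=z_j+q_j-q_{j-1}$, where $|q_j|\le\beta$, $q$ vanishes at the ends of the signal, and $q_j=\beta\,\mathrm{sign}(u_{j+1}-u_j)$ whenever $u_{j+1}\ne u_j$. This gives (ii). It also shows that jumps larger than $4\beta$ keep their signs, so the conditions split at those jumps. On $J$ they are met by a constant $u$ and the linear interpolation of $q_-$ and $q_+$. Unless $q_-=q_+\ne0$, the interior values of $q$ lie strictly between $-\beta$ and $\beta$. They can then absorb the zero-mean part of a small perturbation.
\end{proof}

The next inequality extends the usual potential argument for coordinate descent~\cite{nesterov,luxiao} by a perturbation that need not be a gradient.

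\begin{proposition}\label{step}
Let $\varphi$ be convex, with block Lipschitz constants of $\nabla\varphi$ at most $\Lmax+\tau$. Let $\G=\nabla\varphi+\Ns$, and let $x^+$ be one step of~\eqref{bcred} from $x$. For any $\bar x$, put $\Psi(x)=\frac1{2\gamma}\|x-\bar x\|^2+\varphi(x)-\varphi(\bar x)$. Then
\[
b\big(\E[\Psi(x^+)\mid x]-\Psi(x)\big)\le-\big(\varphi(x)-\varphi(\bar x)\big)-\langle\Ns(x),x-\bar x\rangle+\frac{\|\Ns(x)\|^2}{2\tau}.
\]
\end{proposition}

\begin{proof}
Expand the square and use the block descent inequality for $\varphi$. The left side is at most
\[
-\langle\G(x),x-\bar x\rangle+\gamma\langle\Ns(x),\G(x)\rangle-\frac\gamma2\big(1-\gamma(\Lmax+\tau)\big)\|\G(x)\|^2 .
\]
The step-size condition gives $1-\gamma(\Lmax+\tau)\ge\gamma\tau$, so the last two terms sum to at most $\|\Ns(x)\|^2/(2\tau)$. Convexity of $\varphi$ bounds the first term.
\end{proof}

\begin{proposition}[Helffer--Sj\"ostrand~\cite{hs}]\label{HS}
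Let $V$ be smooth on $\R^n$, with $\nabla^2V\succeq\I$ and bounded derivatives of every order at least two, and let $\pi\propto e^{-V}$. Let $F$ and $F'$ be smooth, with bounded derivatives of every positive order. There is a unique $X\in H^1(\pi;\R^n)$ such that
\[
\E\Big[\sum_j\langle\nabla X_j,\nabla Y_j\rangle+\langle X,\nabla^2V\,Y\rangle\Big]=\E\langle\nabla F,Y\rangle\qquad\text{for all }Y\in H^1(\pi;\R^n),
\]
and $\Cov(F,F')=\E\langle X,\nabla F'\rangle$.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{pnp} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{red} Y.~Romano, M.~Elad, and P.~Milanfar, ``The little engine that could: Regularization by denoising (RED),'' \emph{SIAM J. Imaging Sci.}, vol.~10, 2017.

\bibitem{bigdeli} S.~A. Bigdeli, M.~Jin, P.~Favaro, and M.~Zwicker, ``Deep mean-shift priors for image restoration,'' in \emph{Proc. NeurIPS}, 2017.

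\bibitem{reehorst} E.~T. Reehorst and P.~Schniter, ``Regularization by denoising: Clarifications and new interpretations,'' \emph{IEEE Trans. Comput. Imag.}, vol.~5, 2019.

\bibitem{bcred} Y.~Sun, J.~Liu, and U.~S. Kamilov, ``Block coordinate regularization by denoising,'' arXiv:1905.05113, 2019.

\bibitem{async} Y.~Sun, J.~Liu, Y.~Sun, B.~Wohlberg, and U.~S. Kamilov, ``Async-RED: A provably convergent asynchronous block parallel stochastic method using deep denoising priors,'' arXiv:2010.01446, 2020.

\bibitem{porta} F.~Porta, S.~Rebegoldi, and A.~Sebastiani, ``Block-coordinate plug-and-play methods with Armijo-like line-search for image restoration,'' arXiv:2603.01734, 2026.

\bibitem{multires} E.~Desainte-Mar\'eville, M.~Foare, P.~Gon\c{c}alves, N.~Pustelnik, and E.~Riccietti, ``Multiresolution block-coordinate plug-and-play algorithm for image reconstruction,'' arXiv:2609.35227, 2026.

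\bibitem{proxavg} H.~H. Bauschke, R.~Goebel, Y.~Lucet, and X.~Wang, ``The proximal average: Basic theory,'' \emph{SIAM J. Optim.}, vol.~19, 2008.

\bibitem{yu} Y.-L. Yu, ``Better approximation and faster algorithm using the proximal average,'' in \emph{Proc. NeurIPS}, 2013.

\bibitem{kamilov} U.~S. Kamilov, ``A parallel proximal algorithm for anisotropic total variation minimization,'' \emph{IEEE Trans. Image Process.}, vol.~26, 2017.

\bibitem{lm11} C.~Louchet and L.~Moisan, ``Total variation as a local filter,'' \emph{SIAM J. Imaging Sci.}, vol.~4, 2011.

\bibitem{ctwy} H.~Chang, X.-C. Tai, L.-L. Wang, and D.~Yang, ``Convergence rate of overlapping domain decomposition methods for the Rudin--Osher--Fatemi model based on a dual formulation,'' \emph{SIAM J. Imaging Sci.}, vol.~8, 2015.

\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.

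\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.

\bibitem{goujon} A.~Goujon, S.~Neumayer, P.~Bohra, S.~Ducotterd, and M.~Unser, ``A neural-network-based convex regularizer for inverse problems,'' \emph{IEEE Trans. Comput. Imag.}, vol.~9, 2023.

\bibitem{rof} L.~I. Rudin, S.~Osher, and E.~Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol.~60, 1992.

\bibitem{nesterov} Y.~Nesterov, ``Efficiency of coordinate descent methods on huge-scale optimization problems,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{luxiao} Z.~Lu and L.~Xiao, ``On the complexity analysis of randomized block-coordinate descent methods,'' \emph{Math. Program.}, vol.~152, 2015.

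\bibitem{cfks} H.~L. Cycon, R.~G. Froese, W.~Kirsch, and B.~Simon, \emph{Schr\"odinger Operators}. Springer, 1987.

\bibitem{lm13} C.~Louchet and L.~Moisan, ``Posterior expectation of the total variation model: Properties and experiments,'' \emph{SIAM J. Imaging Sci.}, vol.~6, 2013.

\bibitem{hs} B.~Helffer and J.~Sj\"ostrand, ``On the correlation for Kac-like models in the convex case,'' \emph{J. Stat. Phys.}, vol.~74, 1994.

\bibitem{ct} J.-M. Combes and L.~Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Comm. Math. Phys.}, vol.~34, 1973.

\bibitem{clt} T.~Cui, S.~Liu, and X.~T. Tong, ``Stein's method for marginals on large graphical models,'' arXiv preprint, 2024.

\end{thebibliography}

\end{document}
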